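# A single-sample subgradient algorithm with double inertial terms for variational inequality and fixed point problems with heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We seek a common solution of a variational inequality and a fixed point problem in a separable Hilbert space when both operators are known only through unbiased samples whose noise does not decay. We propose a double inertial viscosity algorithm that uses one sample of each operator and one projection per iteration. We prove that it converges in norm, almost surely and in mean square, to the solution selected by the viscosity mapping. The solution set is assumed closed and convex, with Minty's inequality holding at the selected solution. The cost operator is weakly pseudomonotone and may be set-valued and non-Lipschitz. The fixed point mapping is demicontractive and satisfies the demiclosedness principle. The samples, scaled by a known growth function, need only a bounded conditional moment of a prescribed superlinear order, so their variance may be infinite. This requirement is sharp: with first moments alone, no algorithm converges on all problems, even on an interval.

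*2020 Mathematics Subject Classification.* 47H09, 47J25, 62L20, 65K15.

*Key words and phrases.* variational inequality, double inertial terms, stochastic approximation, heavy-tailed noise, strong convergence.

## 1. INTRODUCTION

Variational inequality problems (VIPs) and fixed point problems (FPPs) describe equilibria, constrained minimizers and consistent reconstructions from data. Given a closed convex set $K$ and operators $T$ and $F$, one looks for a point of $\Omega=\operatorname{Fix}(F)\cap\operatorname{VI}(K,T)$. When there are several, a contraction $f$ selects the point $\hat x=P_\Omega f(\hat x)$.

Projection methods for this problem often combine the subgradient-extragradient step [6], the viscosity step [18] and inertial extrapolation; see [24] for a recent double inertial scheme. Kitkuan, Padcharoen and Thianwan [15, Theorem 3.1] state that such a scheme converges strongly to $\hat x$ if $T$ is Lipschitz continuous, weakly pseudomonotone and sequentially weakly continuous, and $F$ is demicontractive with $I-F$ demiclosed at zero. Their proof also needs Minty's inequality at $\hat x$, and Example 4.1 below shows that the statement fails without it. Their method requires exact values of $T$ and $F$, and they list the stochastic case as a direction for future work.

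If more and more samples are averaged at each point, the noise becomes a vanishing error and deterministic arguments can be adapted. This is the approach of [12, 3] for Lipschitz pseudomonotone VIPs in $\mathbb R^d$. With a fixed number of samples per iteration, almost sure convergence is more delicate, and some stochastic extragradient methods diverge even on monotone problems [27]. In finite dimensions it is known for monotone operators by iterative Tikhonov regularization [16], and under strengthened forms of pseudomonotonicity [13]. Under Minty-type conditions, [11] treats unconstrained Lipschitz problems. The method of [20] allows constraints, but needs a sampled operator that is Lipschitz in mean square and can be evaluated at several points with the same sample. These results assume finite variance.

Moments of order $p>1$ are treated in [19] under drift or nonexpansiveness assumptions. In Hilbert spaces, almost sure weak convergence is known for nonexpansive mappings [7], and almost sure strong convergence is known for regularized stochastic gradient descent on smooth convex functions [14]. We know of no single-sample method that has been proved to converge almost surely in norm to a selected solution of a constrained pseudomonotone VIP, even when $F=I$ and the noise is bounded.

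In this paper we give such a method. First, we prove that it converges to $\hat x$ almost surely and in mean square, with persistent noise in both $T$ and $F$ (Theorem 3.1). We keep the hypotheses of [15] on $K$, $\Omega$, $F$ and $f$, keep weak pseudomonotonicity, and add Minty's inequality at $\hat x$. Second, we remove weak continuity, replace Lipschitz continuity by a growth bound, allow $T$ to be set-valued, and do not need to know the demicontractivity constant. Third, we determine the integrability that is needed. Any prescribed superlinear moment suffices, and one choice of parameters serves all orders $p>1$ at once. No method works for all integrable noise (Theorem 3.2). Finally, we show that iterative Tikhonov regularization can fail for a Lipschitz pseudomonotone operator even without noise (Example 4.2).

The algorithm replaces the extragradient step by a second sequence that is coupled symmetrically to the first. Couplings of this kind occur in inertial Newton dynamics [1], elastic averaging [29] and smoothed descent-ascent [28], and the stabilizing effect of interpolation on nonmonotone problems is studied in [21]. Clipping of samples for VIPs appears in [10]. Our proof uses time windows as in [17] and a subsequence argument in the spirit of [23]. Theorem 3.2 adapts the category method of Dembo and Peres [8], who found the boundary between $p>1$ and $p=1$ for tests about a mean.

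Section 2 collects definitions and auxiliary facts. Section 3 presents the algorithm and the two theorems. Section 4 contains two counterexamples, Section 5 treats an image restoration model, and Section 6 concludes.

## 2. PRELIMINARIES

Let $X$ be a real Hilbert space and $K\subset X$ a nonempty closed convex set. We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. For $T:K\to2^X$, put
$$\operatorname{VI}(K,T)=\{x\in K:\text{ some }g\in Tx\text{ satisfies }\langle g,y-x\rangle\ge0\text{ for all }y\in K\}.$$
Single-valued operators are regarded as having one-point values. We use the following notions.

$(m_1)$ $f:X\to X$ is an *$\eta$-contraction* if it is Lipschitz with constant $\eta\in[0,1)$. A $1$-Lipschitz mapping is *nonexpansive*.

$(m_2)$ $F:K\to X$ is *$\kappa$-demicontractive*, $0\le\kappa<1$, if $\|Fv-z\|^2\le\|v-z\|^2+\kappa\|v-Fv\|^2$ for all $v\in K$ and $z\in\operatorname{Fix}(F)$.

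$(m_3)$ A mapping $S$ is *demiclosed at zero* if $v_j\rightharpoonup v$ and $Sv_j\to0$ imply $Sv=0$.

$(m_4)$ $T:X\to X$ is *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$.

Expanding the square in $(m_2)$ gives, for $v\in K$ and $z\in\operatorname{Fix}(F)$,
$$\langle v-Fv,v-z\rangle\ge\tfrac{1-\kappa}{2}\|v-Fv\|^2,\qquad\text{hence}\qquad\|v-Fv\|\le\tfrac{2}{1-\kappa}\|v-z\|.\tag{2.1}$$

**Definition 2.1.** [4, 5] An operator $T:K\to2^X$ is *weakly pseudomonotone* if the following holds. Whenever $v_j\rightharpoonup v$ in $K$, $g_j\in Tv_j$ and $\limsup_j\langle g_j,v_j-v\rangle\le0$, for each $y\in K$ there is $g\in Tv$ with
$$\langle g,v-y\rangle\le\liminf_j\langle g_j,v_j-y\rangle.$$

For single-valued $T$ this is the notion used in [15]. Every continuous mapping on $\mathbb R^d$ has this property, so it does not imply $(m_4)$.

**Lemma 2.1.** [2] *The projection $P_K$ is nonexpansive, and $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $x\in X$, $y\in K$. For $x,y\in X$ and $t\in[0,1]$,*
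$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.$$

**Lemma 2.2.** [9] *If $G\subset X$ is nonempty, bounded, closed and convex, and $\omega\in X$, then*
$$\min_{g\in G}\sup_{y\in K}\langle g,\omega-y\rangle=\sup_{y\in K}\min_{g\in G}\langle g,\omega-y\rangle.$$

**Lemma 2.3.** [22] *Let $\{\zeta_n\}$ be martingale differences in a separable Hilbert space with $\sum_n\mathbb E\|\zeta_n\|^2<\infty$. Then $\sum_n\zeta_n$ converges almost surely, and $\mathbb E\sup_N\|\sum_{n\le N}\zeta_n\|^2<\infty$.*

**Lemma 2.4.** [26] *Let $s_j\ge0$ satisfy $s_{j+1}\le(1-c_j)s_j+c_jE_j$, where $c_j\in(0,1)$, $\sum_jc_j=\infty$ and $\limsup_jE_j\le0$. Then $s_j\to0$.*

A *mean* on a finite set is an average with nonnegative weights that sum to one.

**Lemma 2.5.** *For each $j$, let $\mathsf M_j$ be a mean on a finite set $N_j$, and let $A_j\ge0$ and $G_j$ be functions on $N_j$. Suppose that the $G_j$ are uniformly bounded, $\mathsf M_jA_j\to0$ and $\limsup_j\mathsf M_jG_j\le0$. Then there are $i_j\in N_j$ with $A_j(i_j)\to0$ and $\limsup_jG_j(i_j)\le0$.*

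*Proof.* Put $t_j=(\mathsf M_jA_j+1/j)^{-1/2}$, so that $t_j\to\infty$ and $t_j\mathsf M_jA_j\to0$. Let $i_j$ minimize $t_jA_j+G_j$. Then
$$\limsup_j\big(t_jA_j(i_j)+G_j(i_j)\big)\le\limsup_j\big(t_j\mathsf M_jA_j+\mathsf M_jG_j\big)\le0.$$
Since $A_j\ge0$, the assertion on $G_j$ follows. Since the $G_j$ are uniformly bounded, $A_j(i_j)=O(1/t_j)$. □

## 3. MAIN RESULTS

Let $\{\mathcal F_n\}$ be a filtration on a probability space, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. We fix two functions that are known to the algorithm:

- a continuous *growth function* $w:K\to[1,\infty)$ that is bounded on bounded sets, for instance $1+\|v\|$ or $e^{\|v\|}$;
- a nondecreasing unbounded *tail function* $\psi:[0,\infty)\to[1,\infty)$, for instance $(1+t)^{p-1}$ with $p>1$, or $\log(e+t)$.

We work under the following hypotheses.

$(C_1)$ $X$ is separable, and $K$ is nonempty, closed and convex.

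$(C_2)$ One of the following holds:

- (a) $T:K\to2^X$ is weakly pseudomonotone and has nonempty, bounded, closed, convex values;
- (b) $T:X\to X$ is continuous, pseudomonotone and demiclosed at zero.

$(C_3)$ $F:K\to X$ is $\kappa$-demicontractive, and $I-F$ is demiclosed at zero.

$(C_4)$ $f:X\to X$ is an $\eta$-contraction, and $J:X\to X$ is nonexpansive.

$(C_5)$ $\Omega=\operatorname{Fix}(F)\cap\operatorname{VI}(K,T)$ is nonempty, closed and convex. The unique point $\hat x$ with $\hat x=P_\Omega f(\hat x)$ satisfies Minty's inequality
$$\langle g,v-\hat x\rangle\ge0\qquad\text{for all }v\in K,\ g\in Tv.\tag{3.1}$$

$(C_6)$ At the point $v_n$ chosen by the algorithm we observe integrable, $\mathcal F_{n+1}$-measurable vectors $\xi_n$ and $\chi_n$. Almost surely,
$$g_n:=\mathbb E_n\xi_n\in Tv_n,\qquad\mathbb E_n\chi_n=Fv_n,\qquad\mathbb E_n\big[\|u_n\|\,\psi(\|u_n\|)\big]\le\Lambda,$$
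where $u_n=(\xi_n+v_n-\chi_n)/w(v_n)$ and $\Lambda$ is a constant.

$(C_7)$ The deterministic parameters $\delta_n\in(0,\frac12]$, $\alpha_n\in(0,1)$, $\tau_n\ge1$ and $\phi_n,\theta_n\ge0$ satisfy, with $a_n=\alpha_n/\delta_n$,
$$a_n\to0,\quad\sum_n\alpha_n=\infty,\quad\sum_n\delta_n^2\tau_n^2<\infty,\quad a_n\psi(\tau_n)\to\infty,\quad\frac{\phi_n}{\alpha_n}\to0,\quad\theta_n\to0.$$

Inequality (3.1) is automatic in case (b). In that case demiclosedness at zero follows from the customary assumption of sequential weak continuity.

---

**Algorithm 1**

**Initialization:** Choose deterministic points $x_0,x_1\in X$ and $v_1\in K$.

**Iterative Procedure:** For $n\ge1$, pass from $x_{n-1},x_n,v_n$ to $x_{n+1},v_{n+1}$ as follows.

**Step 1:** Choose $\mathcal F_n$-measurable $\varepsilon_n,\varsigma_n\ge0$ with $\varepsilon_n\|x_n-x_{n-1}\|\le\phi_n$ and $\varsigma_n\|x_n-x_{n-1}\|\le\theta_n$. Put
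$$p_n=x_n+\varepsilon_n(Jx_n-Jx_{n-1}),\qquad q_n=x_n+\varsigma_n(Jx_n-Jx_{n-1}).$$

**Step 2:** Observe $\xi_n$ and $\chi_n$ at $v_n$, and put
$$u_n=\frac{\xi_n+v_n-\chi_n}{w(v_n)},\qquad d_n=\frac{\tau_n}{\max\{\tau_n,\|u_n\|\}}\,u_n.$$

**Step 3:** Put
$$v_{n+1}=P_K\big((1-\delta_n)v_n+\delta_np_n-\delta_nd_n\big).$$

**Step 4:** Put
$$m_n=(1-\delta_n)p_n+\delta_nv_n,\qquad x_{n+1}=\alpha_nf(q_n)+(1-\alpha_n)m_n.$$

---

**Remark 3.1.** (i) Condition $(C_7)$ can be met for every tail function. Take
$$\delta_n=\tfrac12n^{-3/4},\qquad\tau_n=n^{1/8},\qquad\alpha_n=a_n\delta_n,\qquad\phi_n=\theta_n=\alpha_n^2,\tag{3.2}$$
with $a_n=\max\{1/\log(n+2),\ \psi(\tau_n)^{-1/2}\}$. The constants $\kappa$, $\eta$ and $\Lambda$ are not used.

(ii) The inertial terms are those of [15], with the factors $1-\alpha_n$ and $1-\beta_n$ used there absorbed into $\varepsilon_n$ and $\varsigma_n$. They may be set to zero.

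(iii) By induction, $x_n$ and $v_n$ are $\mathcal F_n$-measurable. For each fixed $n$ they are bounded by a deterministic constant, because $\|d_n\|\le\tau_n$, $\|p_n-x_n\|\le\phi_n$ and $\|q_n-x_n\|\le\theta_n$.

**Lemma 3.1.** *Assume $(C_6)$, and put $\bar u_n=(g_n+v_n-Fv_n)/w(v_n)$. Then $d_n=\bar u_n+b_n+e_n$, where almost surely*
$$\|\bar u_n\|\le\Lambda,\qquad\|b_n\|\le\frac{\Lambda}{\psi(\tau_n)},\qquad\|e_n\|\le2\tau_n,\qquad\mathbb E_ne_n=0.$$

*Proof.* We have $\bar u_n=\mathbb E_nu_n$, so the first bound follows from $\psi\ge1$. Put $b_n=\mathbb E_n(d_n-u_n)$ and $e_n=d_n-\mathbb E_nd_n$. Since $\psi$ is nondecreasing,
$$\|d_n-u_n\|=(\|u_n\|-\tau_n)^+\le\|u_n\|\,\psi(\|u_n\|)/\psi(\tau_n).$$
This gives the bound on $b_n$. The assertions on $e_n$ follow from its definition and $\|d_n\|\le\tau_n$. □

The iterates will satisfy the variational inequality only on average over many steps. The next lemma shows that this is enough.

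**Lemma 3.2.** *Assume $(C_1)$–$(C_3)$. Let $v_n\in K$ and $g_n\in Tv_n$ be bounded sequences, and let $z_j\rightharpoonup\omega$. Let $\mathsf M_j$ be means over finite sets of indices $n$ such that*
$$\mathsf M_j\big[\|v_n-z_j\|^2+\|v_n-Fv_n\|^2\big]\to0,\qquad\limsup_j\mathsf M_j\langle g_n,v_n-y\rangle\le0\quad\text{for all }y\in K.\tag{3.3}$$
*Then $\omega\in\Omega$.*

*Proof.* Put $A_j(n)=\|v_n-z_j\|^2+\|v_n-Fv_n\|^2$. Any indices $i_j$ with $A_j(i_j)\to0$ satisfy $v_{i_j}\rightharpoonup\omega$ and $v_{i_j}-Fv_{i_j}\to0$. Such indices exist by Lemma 2.5 with $G_j=0$. Hence $\omega\in K$, and $F\omega=\omega$ by $(C_3)$.

*Case* (a). Put $H_n=\langle g_n,v_n-\omega\rangle$. We first show that $\mathsf M_jH_n^-\to0$. Otherwise $\mathsf M_jH_n^-\ge\epsilon>0$ along a subsequence. Lemma 2.5 with $G_j(n)=\epsilon-H_n^-$ then gives indices with $v_{i_j}\rightharpoonup\omega$ and $\limsup_jH_{i_j}\le-\epsilon$. Definition 2.1 with $y=\omega$ yields $0\le\liminf_jH_{i_j}$, a contradiction. By (3.3) with $y=\omega$, it follows that
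$$\mathsf M_jH_n^+=\mathsf M_jH_n+\mathsf M_jH_n^-\to0.$$

Fix $y\in K$, and apply Lemma 2.5 to the functions $A_j(n)+H_n^+$ and $\langle g_n,v_n-y\rangle$. We obtain indices with
$$v_{i_j}\rightharpoonup\omega,\qquad\limsup_jH_{i_j}\le0,\qquad\limsup_j\langle g_{i_j},v_{i_j}-y\rangle\le0.$$
By Definition 2.1, $\min_{g\in T\omega}\langle g,\omega-y\rangle\le0$. This holds for every $y\in K$, so Lemma 2.2 provides one $g\in T\omega$ that serves for all $y$. Thus $\omega\in\operatorname{VI}(K,T)$.

*Case* (b). We use the perturbation argument of [25]. If $T\omega=0$, there is nothing to prove. Otherwise fix $y\in K$. Lemma 2.5 gives indices with $v_{i_j}\rightharpoonup\omega$ and $\epsilon_j:=\langle g_{i_j},v_{i_j}-y\rangle^+\to0$. Since $T$ is demiclosed at zero, $\liminf_j\|g_{i_j}\|>0$. Hence
$$y_j:=y+\epsilon_jg_{i_j}/\|g_{i_j}\|^2\to y,\qquad\langle Tv_{i_j},y_j-v_{i_j}\rangle\ge0.$$
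Pseudomonotonicity gives $\langle Ty_j,y_j-v_{i_j}\rangle\ge0$, and in the limit $\langle Ty,y-\omega\rangle\ge0$. Replace $y$ by $\omega+t(y-\omega)$, divide by $t$ and let $t\downarrow0$. This gives $\omega\in\operatorname{VI}(K,T)$. □

From now on we write $h=f(\hat x)-\hat x$, $c=(1-\eta)/3$, and
$$\begin{aligned}
V_n&=\|x_n-\hat x\|^2+\|v_n-\hat x\|^2,\\
D_n&=\tfrac14\|x_n-v_n\|^2+\frac{1-\kappa}{w(v_n)}\|v_n-Fv_n\|^2,\\
r_n&=-2\delta_n\langle e_n,v_n-\hat x\rangle+2\delta_n^2\tau_n^2.
\end{aligned}$$

**Lemma 3.3.** *Assume $(C_1)$–$(C_7)$. For all $n\ge1$ and $y\in K$,*
$$\|v_{n+1}-y\|^2\le(1-\delta_n)\|v_n-y\|^2+\delta_n\|p_n-y\|^2-2\delta_n\langle d_n,v_n-y\rangle+2\delta_n^2\tau_n^2.\tag{3.4}$$
*Moreover, there are a deterministic index $n_0$ and deterministic numbers $\gamma_n\in[0,c]$ with $\gamma_n\to0$ such that, almost surely, for $n\ge n_0$,*
$$V_{n+1}\le(1-c\alpha_n)V_n-\delta_nD_n+\alpha_n\big(2\langle h,x_n-\hat x\rangle+\gamma_n\big)+r_n.\tag{3.5}$$

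*Proof.* Put $s_n=v_n+\delta_n(p_n-v_n)$. Since $P_K$ is nonexpansive and $\|d_n\|\le\tau_n$,
$$\begin{aligned}
\|v_{n+1}-y\|^2&\le\|s_n-y\|^2-2\delta_n\langle d_n,v_n-y\rangle-2\delta_n^2\langle d_n,p_n-v_n\rangle+\delta_n^2\tau_n^2\\
&\le\|s_n-y\|^2-2\delta_n\langle d_n,v_n-y\rangle+\delta_n^2\|p_n-v_n\|^2+2\delta_n^2\tau_n^2.
\end{aligned}$$
Expanding $\|s_n-y\|^2$ by Lemma 2.1 and using $\delta_n^2\le\delta_n(1-\delta_n)$ gives (3.4).

Lemma 2.1 also gives
$$\|m_n-\hat x\|^2\le(1-\delta_n)\|p_n-\hat x\|^2+\delta_n\|v_n-\hat x\|^2-\tfrac12\delta_n\|p_n-v_n\|^2.$$
Adding (3.4) with $y=\hat x$, we obtain
$$\begin{aligned}\|m_n-\hat x\|^2+\|v_{n+1}-\hat x\|^2\le{}&\|p_n-\hat x\|^2+\|v_n-\hat x\|^2-\tfrac12\delta_n\|p_n-v_n\|^2\\&-2\delta_n\langle\bar u_n+b_n,v_n-\hat x\rangle+r_n.\end{aligned}\tag{3.6}$$
By (3.1) and (2.1),
$$2\langle\bar u_n,v_n-\hat x\rangle\ge\frac{1-\kappa}{w(v_n)}\|v_n-Fv_n\|^2.\tag{3.7}$$

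Let $o_n$ denote any quantity whose absolute value is at most $1+V_n$ times a deterministic null sequence. Since $\|p_n-x_n\|\le\phi_n$ and $\phi_n/\alpha_n\to0$, replacing $p_n$ by $x_n$ on the right of (3.6) costs $\alpha_no_n$. By Lemma 3.1 and $(C_7)$,
$$2\delta_n|\langle b_n,v_n-\hat x\rangle|\le\alpha_n\frac{2\Lambda\sqrt{V_n}}{a_n\psi(\tau_n)}=\alpha_no_n.$$

Next, $\alpha_n\to0$ and $\delta_n\to0$ by $(C_7)$, and
$$\begin{gathered}\|m_n-x_n\|\le\phi_n+\delta_n\|v_n-x_n\|\le\phi_n+2\delta_n\sqrt{V_n},\\ \|f(q_n)-f(x_n)\|\le\theta_n,\qquad\|f(x_n)-x_n\|\le\|h\|+2\sqrt{V_n}.\end{gathered}\tag{3.8}$$
Therefore
$$\begin{aligned}
\|x_{n+1}-\hat x\|^2&=\|m_n-\hat x\|^2+2\alpha_n\langle f(q_n)-m_n,m_n-\hat x\rangle+\alpha_n^2\|f(q_n)-m_n\|^2\\
&=\|m_n-\hat x\|^2+2\alpha_n\langle f(x_n)-x_n,x_n-\hat x\rangle+\alpha_no_n\\
&\le\|m_n-\hat x\|^2-6c\alpha_n\|x_n-\hat x\|^2+2\alpha_n\langle h,x_n-\hat x\rangle+\alpha_no_n.
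\end{aligned}$$
We combine this with (3.6), (3.7) and the inequality $V_n\le3\|x_n-\hat x\|^2+2\|x_n-v_n\|^2$. For some deterministic null sequence $\gamma_n\ge0$, the result is
$$\begin{aligned}
V_{n+1}\le{}&(1-2c\alpha_n)V_n-\Big(\frac{\delta_n}{2}-4c\alpha_n\Big)\|x_n-v_n\|^2-\delta_n\frac{1-\kappa}{w(v_n)}\|v_n-Fv_n\|^2\\
&+2\alpha_n\langle h,x_n-\hat x\rangle+\alpha_n\gamma_n(1+V_n)+r_n.
\end{aligned}$$
Choose $n_0$ so that $\gamma_n\le c$ and $4c\alpha_n\le\delta_n/4$ for $n\ge n_0$. Then (3.5) follows. □

**Theorem 3.1.** *Assume $(C_1)$–$(C_7)$, and let $\{x_n\}$ and $\{v_n\}$ be generated by Algorithm 1. Then, almost surely, both sequences converge strongly to the point $\hat x\in\Omega$ with $\hat x=P_\Omega f(\hat x)$. Moreover,*
$$\mathbb E\big(\|x_n-\hat x\|^2+\|v_n-\hat x\|^2\big)\to0.$$

*Proof.* The proof consists of four claims.

**Claim 1.** *We have $\mathbb E\sup_nV_n<\infty$. On one event of probability one, $\sum_nr_n$ converges and $\sum_n\delta_n\langle e_n,v_n-y\rangle$ converges for every $y\in X$.*

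Put $\Upsilon=4\|h\|^2/c^2+2$. Since $2\langle h,x_n-\hat x\rangle\le\frac c2V_n+\frac2c\|h\|^2$, inequality (3.5) gives
$$V_{n+1}\le\big(1-\tfrac c2\alpha_n\big)V_n+\tfrac c2\alpha_n\Upsilon+r_n,\qquad n\ge n_0.\tag{3.9}$$
Each $V_n$ is a bounded random variable, and $\mathbb Er_n=2\delta_n^2\tau_n^2$. Taking expectations and using induction, we get
$$\sup_{n\ge n_0}\mathbb EV_n\le\max\{\mathbb EV_{n_0},\Upsilon\}+2\sum_k\delta_k^2\tau_k^2<\infty.$$

The martingale differences $\delta_ne_n$ and $\delta_n\langle e_n,v_n-\hat x\rangle$ have second moments at most $4\delta_n^2\tau_n^2$ and $4\delta_n^2\tau_n^2\,\mathbb EV_n$, respectively. By Lemma 2.3, both series converge almost surely. This proves the assertion on $\sum_nr_n$. It also proves the assertion for every $y$, because
$$\langle e_n,v_n-y\rangle=\langle e_n,v_n-\hat x\rangle+\langle e_n,\hat x-y\rangle.$$

Put $S_n=\sum_{k=n_0}^{n-1}r_k$ and $S^*=\sup_n|S_n|$. Lemma 2.3 gives $\mathbb ES^*<\infty$. By (3.9),
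$$V_{n+1}-S_{n+1}\le\big(1-\tfrac c2\alpha_n\big)(V_n-S_n)+\tfrac c2\alpha_n(\Upsilon+S^*).$$
Hence $V_n\le\max\{V_{n_0},\Upsilon+S^*\}+S^*$ for all $n\ge n_0$, which proves Claim 1.

We now fix an outcome for which these series converge, $\sup_nV_n<\infty$, and the almost sure relations above hold. The rest of the argument concerns this outcome. The sequences $x_n,v_n,p_n,q_n,m_n$ are bounded, and $\bar w:=\sup_nw(v_n)<\infty$. By (2.1) and $\|\bar u_n\|\le\Lambda$, the sequences $v_n-Fv_n$ and $g_n$ are bounded too.

Since $\sum_n\delta_n=\infty$ and $\delta_n\le\frac12$, we can split $\{n\ge n_0\}$ into consecutive finite intervals $I_0,I_1,\dots$ with $1\le\sum_{n\in I_i}\delta_n\le\frac32$. For $j\ge0$, put
$$B_j=I_{3j}\cup I_{3j+1}\cup I_{3j+2},\qquad n_j=\min B_j,\qquad z_j=x_{n_j},\qquad\Delta_j=\sum_{n\in B_j}\delta_nD_n.$$
Then $\sum_{B_j}\delta_n\le\frac92$. By $(C_7)$,
$$\sum_{n\in B_j}\big(\alpha_n+\phi_n+\delta_n\|b_n\|+\delta_n^2\tau_n^2\big)\to0.\tag{3.10}$$

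**Claim 2.** *Along any subsequence on which $\Delta_j\to0$, we have*
$$\max_{n\in B_j}\|x_n-z_j\|\to0,\qquad\sum_{n\in B_j}\delta_n\big(\|v_n-z_j\|^2+\|v_n-Fv_n\|^2\big)\to0.\tag{3.11}$$

The definition of $D_n$ and the Cauchy–Schwarz inequality give
$$\sum_{B_j}\delta_n\|x_n-v_n\|\le(18\Delta_j)^{1/2}\to0,\qquad\sum_{B_j}\delta_n\|v_n-Fv_n\|\le\Big(\frac{9\bar w\Delta_j}{2(1-\kappa)}\Big)^{1/2}\to0.\tag{3.12}$$
By Step 4 and (3.8),
$$\|x_{n+1}-x_n\|\le\alpha_n\|f(q_n)-m_n\|+\phi_n+\delta_n\|x_n-v_n\|.$$
Summing over $B_j$ and using (3.10) and (3.12) proves the first limit in (3.11). The second follows from the first, the definition of $\Delta_j$, and $\|v_n-z_j\|^2\le2\|v_n-x_n\|^2+2\|x_n-z_j\|^2$.

**Claim 3.** *If $\Delta_j\to0$ and $z_j\rightharpoonup\omega$ along a subsequence, then $\omega\in\Omega$.*

All limits are taken along this subsequence. The intervals $I_{3j}$ and $I_{3j+2}$ each have $\delta$-weight at least one. By (3.11), there are $k_j\in I_{3j}$ and $l_j\in I_{3j+2}$ with $v_{k_j}-z_j\to0$ and $v_{l_j}-z_j\to0$. Put $N_j=\{n:k_j\le n<l_j\}$, which contains $I_{3j+1}$.

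Fix $y\in K$ and sum (3.4) over $N_j$:
$$\begin{aligned}2\sum_{N_j}\delta_n\langle d_n,v_n-y\rangle\le{}&\|v_{k_j}-y\|^2-\|v_{l_j}-y\|^2\\&+\sum_{N_j}\delta_n\big(\|p_n-y\|^2-\|v_n-y\|^2\big)+2\sum_{N_j}\delta_n^2\tau_n^2.\end{aligned}$$
The right side tends to zero. Indeed, the sequences are bounded, $v_{k_j}-v_{l_j}\to0$, and $\|p_n-v_n\|\le\phi_n+\|x_n-v_n\|$, so (3.10) and (3.12) apply.

On the left side, substitute
$$d_n=\frac{g_n}{w(v_n)}+\frac{v_n-Fv_n}{w(v_n)}+b_n+e_n.$$
The contributions of the last three terms tend to zero by (3.12), (3.10) and Claim 1, respectively. Thus
$$\limsup_j\sum_{N_j}\frac{\delta_n}{w(v_n)}\langle g_n,v_n-y\rangle\le0.\tag{3.13}$$
Let $\mathsf M_j$ be the mean on $N_j$ with weights proportional to $\delta_n/w(v_n)$. The normalizing sum is at least $1/\bar w$, and $\mathsf M_j$ does not depend on $y$. Hence (3.11) and (3.13) imply (3.3). Lemma 3.2 gives $\omega\in\Omega$.

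**Claim 4.** *$V_n\to0$.*

Put
$$R_n=\sum_{k\ge n}r_k,\qquad W_n=V_n+R_n,\qquad t_n=2\langle h,x_n-\hat x\rangle+\gamma_n+cR_n.$$
Then $R_n\to0$, the sequences $W_n$ and $t_n$ are bounded, and (3.5) becomes
$$W_{n+1}\le(1-c\alpha_n)W_n+\alpha_nt_n-\delta_nD_n.\tag{3.14}$$
Let $c_j=1-\prod_{n\in B_j}(1-c\alpha_n)$. Then $c_j\in(0,1)$, and $c_j\to0$ by (3.10). Also $\sum_jc_j=\infty$, because $\prod_j(1-c_j)=0$.

For $n\in B_j$ put $\pi_n=\prod_{n<k<n_{j+1}}(1-c\alpha_k)$. Then $\pi_n\ge1-c_j$, and $c\sum_{B_j}\pi_n\alpha_n=c_j$ by telescoping. Iterating (3.14) through $B_j$ therefore gives
$$W_{n_{j+1}}\le(1-c_j)W_{n_j}+c_jE_j,\qquad E_j:=\frac1c\max_{n\in B_j}t_n-\frac{1-c_j}{c_j}\Delta_j.$$

We show that $\limsup_jE_j\le0$. Suppose that $E_j\ge\epsilon>0$ along a subsequence. Since $t_n$ is bounded, $\Delta_j=O(c_j)\to0$ along it. After passing to a further subsequence, $z_j\rightharpoonup\omega$, and $\omega\in\Omega$ by Claim 3. By Claim 2 and Lemma 2.1 applied to $\hat x=P_\Omega f(\hat x)$,
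$$\max_{n\in B_j}t_n\to2\langle f(\hat x)-\hat x,\omega-\hat x\rangle\le0.$$
This contradicts $E_j\ge\epsilon$.

Lemma 2.4, applied to $W_{n_j}^+$ and $E_j^+$, now gives $W_{n_j}^+\to0$. By (3.14) and (3.10), $\max_{n\in B_j}W_n\le W_{n_j}+o(1)$. Hence $\limsup_nV_n=\limsup_nW_n\le0$, which proves Claim 4.

Thus $V_n\to0$ almost surely. Claim 1 and dominated convergence give $\mathbb EV_n\to0$. □

**Corollary 3.1.** *Assume $(C_1)$–$(C_5)$ and $w(v)\ge1+\|v\|$. Suppose that the samples are adapted and unbiased as in $(C_6)$, and that for some $p>1$ and $C>0$,*
$$\mathbb E_n\big[\|\xi_n\|^p+\|\chi_n\|^p\big]\le Cw(v_n)^p.$$
*Then the conclusions of Theorem 3.1 hold for the parameters (3.2) with $a_n=1/\log(n+2)$. These parameters do not depend on $p$ or $C$.*

*Proof.* The assumption bounds $\mathbb E_n(1+\|u_n\|)^p$ by a constant. So $(C_6)$ holds with $\psi(t)=(1+t)^{p-1}$. Moreover, $a_n\psi(\tau_n)\ge n^{(p-1)/8}/\log(n+2)\to\infty$. □

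With $w(v)=e^{\|v\|}$, this covers operators and noise moments of any polynomial growth.

**Corollary 3.2.** *Let $X$ be any real Hilbert space and $K$ a nonempty closed convex subset, and assume $(C_2)$–$(C_5)$. Suppose that $w(v)\ge1+\|v\|$ and that, for some $L$, we have $\|g\|\le Lw(v)$ whenever $v\in K$ and $g\in Tv$. With exact values $\xi_n\in Tv_n$, $\chi_n=Fv_n$ and the parameters of Corollary 3.1, Algorithm 1 converges strongly to $\hat x$.*

*Proof.* By (2.1), $\|Fv\|/w(v)$ is bounded on $K$, so the moment bound of Corollary 3.1 holds. Separability was used only to handle random vectors, and here $e_n=0$. □

We now show that the tail function cannot be bounded. Take $X=\mathbb R$, $K=[-1,1]$, $F=J=I$, $f=0$ and $w=1$. Let $\mathcal P$ be the set of probability laws on $\mathbb Z$ with finite first moment. For $\mu\in\mathcal P$, let $T$ be constant and equal to the mean of $\mu$. Let the samples $\xi_1,\xi_2,\dots$ be independent with law $\mu$, whatever the query points are, and let $F$ be evaluated exactly.

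These problems satisfy $(C_1)$–$(C_5)$, and they satisfy $(C_6)$ with $\psi$ replaced by $1$. The solution set is $\{-1\}$, $[-1,1]$ or $\{1\}$ according as the mean is positive, zero or negative. By a *method* we mean a measurable rule, independent of $\mu$, that produces outputs $x_1,x_2,\dots$. It may use an independent random seed, and each output must be determined after an almost surely finite number of samples.

**Theorem 3.2.** *For every method there is $\mu\in\mathcal P$ for which the outputs do not converge in probability to a random variable with values in $\Omega$.*

*Proof.* Suppose that some method succeeds for all $\mu\in\mathcal P$. Put
$$\|\mu\|_1=\sum_k|\mu_k|,\qquad\|\mu\|_*=\sum_k(1+|k|)|\mu_k|,\qquad\ell(t)=\min\{1,|t|\}.$$

Let $G$ be a measurable function of finitely many outputs with values in $[0,1]$. Couple the runs under $\mu$ and $\nu$ by using the same seed and optimally coupled samples. For every $k$, this gives
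$$|\mathbb E_\mu G-\mathbb E_\nu G|\le\mathbb P_\mu(\text{these outputs use more than }k\text{ samples})+k\|\mu-\nu\|_1.$$
Hence $\mu\mapsto\mathbb E_\mu G$ is continuous on $\mathcal P$ for $\|\cdot\|_1$, and so also for $\|\cdot\|_*$.

The set $\mathcal P_0$ of laws with mean zero is complete for $\|\cdot\|_*$. Its subsets
$$\mathcal E_N=\{\mu\in\mathcal P_0:\ \mathbb E_\mu\ell(x_N-x_n)\le\tfrac14\text{ for all }n\ge N\}$$
are closed. They cover $\mathcal P_0$, because the outputs are Cauchy in probability. By Baire's theorem, some $\mathcal E_N$ contains a neighborhood in $\mathcal P_0$ of some law $\mu$.

Write $\mathbf 1_k$ for the point mass at $k$. For $s\in\{-1,1\}$, $t\in(0,1)$ and integers $j\ge1$, put
$$\nu=(1-t)\mu+t\mathbf 1_s,\qquad\nu^{(j)}=\frac{j}{t+j}\,\nu+\frac{t}{t+j}\,\mathbf 1_{-sj}.$$
The mean of $\nu$ is $st$, and the mean of $\nu^{(j)}$ is zero. Since $\|\nu\|_*\le\|\mu\|_*+2$,
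$$\|\nu^{(j)}-\mu\|_*\le t(\|\mu\|_*+2)+\frac tj\big(\|\nu\|_*+1+j\big)\le t(2\|\mu\|_*+6).$$
For all small $t$, therefore, $\nu^{(j)}\in\mathcal E_N$ for every $j$. Also $\|\nu^{(j)}-\nu\|_1\to0$ as $j\to\infty$. By continuity,
$$\mathbb E_\nu\ell(x_N-x_n)\le\tfrac14\qquad\text{for all }n\ge N.$$

Under $\nu$ the only solution is $-s$. Letting $n\to\infty$ gives $\mathbb E_\nu\ell(x_N+s)\le\frac14$. Letting $t\downarrow0$ then gives $\mathbb E_\mu\ell(x_N+s)\le\frac14$ for both signs $s$. This is impossible, since $\ell(x+1)+\ell(x-1)\ge1$ for every real $x$. □

**Remark 3.2.** Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing. By Theorems 3.1 and 3.2 and Remark 3.1(i), a method that converges almost surely on all problems satisfying $(C_1)$–$(C_6)$ exists if and only if $\psi$ is unbounded.

Corollary 3.2 recovers the conclusion of [15, Theorem 3.1], once (3.1) is added, without Lipschitz continuity or weak continuity. It concerns a different iteration, whose step sizes vanish. We do not claim that this iteration is faster than extragradient methods on exact Lipschitz data.

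## 4. EXAMPLES

**Example 4.1** (Weak pseudomonotonicity does not replace (3.1)). Let $X=K=\mathbb R$, $Tx=-x$, $F=J=I$ and $f=0$. Then $\Omega=\{0\}$, and all the assumptions of [15, Theorem 3.1] on the data hold. In the notation of [15, Algorithm 1], take
$$\varepsilon_n=\varsigma_n=l_n=\gamma_n=0,\qquad b_n=\rho=1,\qquad\mu=\delta_1=\tfrac12,\qquad\alpha_n=\tfrac1{n+3},\qquad x_1=1.$$
Then $\delta_n=\frac12$, $v_n=\frac32x_n$, $M_n=\mathbb R$ and $\vartheta_nk_n=x_n-v_n$. Hence $m_n=s_n=\frac32x_n$, and
$$x_{n+1}=\tfrac32(1-\alpha_n)x_n\ge\tfrac98x_n.$$
The iterates diverge. The estimate in [15, Lemma 3.10] needs $\langle Tv_n,v_n-\hat x\rangle\ge0$, which fails here.

**Example 4.2** (Regularization alone does not suffice). Let $X=K=\mathbb R^2$, $F=I$ and $f\equiv(4,0)$. Let $Q$ be the rotation through $\pi/2$. For $x=\rho(\cos\vartheta,\sin\vartheta)$ put
$$Tx=\frac{Qx}{2+\cos\vartheta},\qquad T0=0.$$
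This operator is positively homogeneous and smooth away from the origin, so it is Lipschitz. It is pseudomonotone, being a pointwise positive multiple of the monotone operator $Q$. Also $\Omega=\{0\}$. By Corollary 3.2, Algorithm 1 converges to $0$.

With the same $\delta_n$ and $\alpha_n$, consider instead the iterative Tikhonov scheme of [16], centered at $(4,0)$ and without noise:
$$x_{n+1}=x_n-\delta_nTx_n+\alpha_n\big(f(x_n)-x_n\big),\qquad n\ge N,\quad\|x_N\|=1.$$
We show that $\|x_n\|\ge\frac12$ for all $n\ge N$ if $N$ is large.

Let $(\rho_n,\vartheta_n)$ be polar coordinates of $x_n$. As long as $|\rho_n-1|\le\frac12$, Taylor's formula gives, with absolute constants,
$$\rho_{n+1}=\rho_n+\alpha_n(4\cos\vartheta_n-\rho_n)+O(\delta_n^2),\qquad\vartheta_{n+1}=\vartheta_n-\frac{\delta_n}{2+\cos\vartheta_n}+O(\alpha_n+\delta_n^2).$$
The function $U(\vartheta)=7\sin\vartheta+\sin2\vartheta$ satisfies $|U|\le8$ and $U'(\vartheta)=(4\cos\vartheta-1)(2+\cos\vartheta)$. Hence $Z_n=\rho_n-1+a_nU(\vartheta_n)$ satisfies
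$$|Z_{n+1}-(1-\alpha_n)Z_n|\le C\big(\alpha_na_n+\delta_n^2+a_n-a_{n+1}\big)$$
for an absolute constant $C\ge8$. Since $a_n$ decreases and $|Z_N|\le8a_N$, induction gives
$$|\rho_n-1|\le|Z_n|+8a_N\le3Ca_N+C\sum_{k\ge N}\delta_k^2.$$
For large $N$ the right side is less than $\frac12$, so the induction continues for all $n$.

## 5. APPLICATION TO IMAGE RESTORATION PROBLEMS

Let images be elements of a separable Hilbert space $X$, such as $\mathbb R^d$ or $L^2$ of the image domain. The true image $\bar x$ lies in $K$ and in closed convex sets $K_1,\dots,K_m$ that express further prior knowledge. We receive measurements
$$y_n=\sigma(\langle k_n,\bar x\rangle)+\zeta_n.$$
Here $k_n$ is an observed random blur kernel with $\|k_n\|\le1$. The known sensor response $\sigma$ is continuously differentiable, with $0<\sigma'\le1$. The noise satisfies $\mathbb E\zeta_n=0$ and $\mathbb E|\zeta_n|^p<\infty$ for some unknown $p>1$.

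Let $i_n$ be uniform on $\{1,\dots,m\}$. We assume that $\{k_n\}$, $\{\zeta_n\}$ and $\{i_n\}$ are mutually independent i.i.d. sequences, and we use the samples
$$\xi_n=\sigma'(\langle k_n,v_n\rangle)\big(\sigma(\langle k_n,v_n\rangle)-y_n\big)k_n,\qquad\chi_n=P_{K_{i_n}}v_n.$$
Let $\mathcal A=\{v\in X:\langle k_1,v-\bar x\rangle=0\text{ almost surely}\}$. This closed affine subspace consists of the images that the measurements cannot distinguish from $\bar x$.

**Corollary 5.1.** *Let $x^\circ$ be a reference image. Take $f\equiv x^\circ$, $J=I$, $w(v)=1+\|v\|$ and the parameters of Corollary 3.1. Then Algorithm 1 converges in norm, almost surely and in mean square, to the point of $\mathcal A\cap K\cap K_1\cap\dots\cap K_m$ nearest to $x^\circ$.*

*Proof.* The samples are unbiased for
$$Tv=\mathbb E\big[\sigma'(\langle k_1,v\rangle)\big(\sigma(\langle k_1,v\rangle)-\sigma(\langle k_1,\bar x\rangle)\big)k_1\big],\qquad F=\frac1m\sum_{i=1}^mP_{K_i}.$$
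The mapping $F$ is nonexpansive with fixed point set $\bigcap_iK_i$, so its restriction to $K$ satisfies $(C_3)$; see [2]. If $v_j\rightharpoonup v$, dominated convergence gives $Tv_j\to Tv$ in norm. Hence $(C_2)$(a) holds.

For $z\in\mathcal A$ we have $Tz=0$ and
$$\langle Tv,v-z\rangle=\mathbb E\big[\sigma'(\langle k_1,v\rangle)\big(\sigma(\langle k_1,v\rangle)-\sigma(\langle k_1,z\rangle)\big)\langle k_1,v-z\rangle\big]\ge0,$$
with equality only if $v\in\mathcal A$. Every $v\in\operatorname{VI}(K,T)$ satisfies $\langle Tv,v-\bar x\rangle\le0$ and so lies in $\mathcal A$. Thus $\operatorname{VI}(K,T)=K\cap\mathcal A$, and $(C_5)$ holds.

Finally, $\|\xi_n\|\le\|v_n-\bar x\|+|\zeta_n|$ and $\|\chi_n\|\le\|\bar x\|+\|v_n-\bar x\|$. Corollary 3.1 applies. □

Each iteration uses one measurement and one of the sets $K_i$. The operator $T$ need not be monotone: for $X=\mathbb R$, $k_1=1$, $\bar x=0$ and $\sigma=\tanh$, it equals $\tanh v/\cosh^2v$.

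## 6. CONCLUSIONS

We extended the strong convergence of double inertial viscosity methods to problems in which both operators are observed with persistent noise. Under $(C_1)$–$(C_7)$, one sample of each operator and one projection per iteration give almost sure and mean square convergence to the selected solution. Neither Lipschitz continuity nor finite variance is needed, and the moment condition cannot be weakened to plain integrability for any method.

The results are asymptotic, and we report no numerical experiments. Convergence rates under error bounds, Markovian sampling and distributed implementations remain to be studied.

## REFERENCES

[1] Alvarez, F.; Attouch, H.; Bolte, J.; Redont, P. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.* **81** (2002), 747–779.

[2] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

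[3] Boţ, R. I.; Mertikopoulos, P.; Staudigl, M.; Vuong, P. T. Minibatch forward-backward-forward methods for solving stochastic variational inequalities. *Stoch. Syst.* **11** (2021), 112–139.

[4] Brezis, H. Équations et inéquations non linéaires dans les espaces vectoriels en dualité. *Ann. Inst. Fourier* **18** (1968), 115–175.

[5] Browder, F. E.; Hess, P. Nonlinear mappings of monotone type in Banach spaces. *J. Funct. Anal.* **11** (1972), 251–294.

[6] Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **148** (2011), 318–335.

[7] Cortild, D.; Cartis, C.; Peypouquet, J. Stochastic Krasnoselskii-Mann iterations: convergence without uniformly bounded variance. arXiv:2604.22581 (2026).

[8] Dembo, A.; Peres, Y. A topological criterion for hypothesis testing. *Ann. Statist.* **22** (1994), 106–117.

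[9] Fan, K. Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** (1953), 42–47.

[10] Gorbunov, E.; Danilova, M.; Dobre, D.; Dvurechensky, P.; Gasnikov, A.; Gidel, G. Clipped stochastic methods for variational inequalities with heavy-tailed noise. *Adv. Neural Inf. Process. Syst.* **35** (2022).

[11] Hsieh, Y.-G.; Iutzeler, F.; Malick, J.; Mertikopoulos, P. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. *Adv. Neural Inf. Process. Syst.* **33** (2020).

[12] Iusem, A. N.; Jofré, A.; Oliveira, R. I.; Thompson, P. Extragradient method with variance reduction for stochastic variational inequalities. *SIAM J. Optim.* **27** (2017), 686–724.

[13] Kannan, A.; Shanbhag, U. V. Optimal stochastic extragradient schemes for pseudomonotone stochastic variational inequality problems and their variants. *Comput. Optim. Appl.* **74** (2019), 779–820.

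[14] Kassing, S.; Weissmann, S.; Döring, L. Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. Preprint (2025).

[15] Kitkuan, D.; Padcharoen, A.; Thianwan, T. Subgradient-extragradient algorithms with double inertial terms for solving image restoration problems. Accepted for publication, November 2025.

[16] Koshal, J.; Nedić, A.; Shanbhag, U. V. Regularized iterative stochastic approximation methods for stochastic variational inequality problems. *IEEE Trans. Automat. Control* **58** (2013), 594–609.

[17] Kushner, H. J.; Clark, D. S. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[18] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[19] Nguyen, H. H.; Nguyen, Q. D. T.; Nguyen, D. A.; Maguluri, S. T. Almost sure convergence of stochastic approximation: an interplay of noise and step size. arXiv:2602.10580 (2026).

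[20] Pethick, T.; Fercoq, O.; Latafat, P.; Patrinos, P.; Cevher, V. Solving stochastic weak Minty variational inequalities without increasing batch size. *International Conference on Learning Representations* (2023).

[21] Pethick, T.; Xie, W.; Cevher, V. Stable nonconvex-nonconcave training via linear interpolation. *Adv. Neural Inf. Process. Syst.* **36** (2023).

[22] Pisier, G. *Martingales in Banach Spaces*. Cambridge University Press, 2016.

[23] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[24] Singh, W.; Chandok, S. A modified double inertial subgradient extragradient algorithm for non-monotone variational inequality with applications. arXiv:2603.17407 (2026).

[25] Vuong, P. T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **176** (2018), 399–409.

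[26] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.

[27] Yoon, T.; Loizou, N. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182 (2026).

[28] Zhang, J.; Xiao, P.; Sun, R.; Luo, Z.-Q. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *Adv. Neural Inf. Process. Syst.* **33** (2020).

[29] Zhang, S.; Choromanska, A.; LeCun, Y. Deep learning with elastic averaging SGD. *Adv. Neural Inf. Process. Syst.* **28** (2015).
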